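\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fluctuations of Spike Timing-Dependent Plasticity Eliminate All Loops, From Any Initial Weights, in Weakly Coupled All-to-All Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Spike timing-dependent plasticity (STDP) has been predicted to remove synaptic loops of every length. We prove this prediction, from arbitrary initial weights, for an all-to-all linear network of $N$ neurons driven by independent white noise, with an antisymmetric exponential learning window and hard weight bounds $[0,w]$. We assume that the gain $Nw$ is below a small constant independent of $N$, and that the learning rate $\eta$ is small enough given $N$ and $w$. The averaged rule does not have this property: each of the $2^{N(N-1)/2}$ ways of orienting the connections is stable under it. The remaining loops are removed by the fluctuations of the rule itself. At every time beyond $\exp(Cw^2/\eta)$ the neurons form a single feed-forward hierarchy, except with probability $\exp[-(1\pm\epsilon)\Lambda w^3/\eta]$. The constant $\Lambda$ is explicit, and $\epsilon$ tends to zero with the gain. For any fixed graph of reciprocal contacts and sufficiently small $w$ and $\eta$, we further prove that the time spent in each wiring diagram obeys, to exponential order, a Boltzmann law whose energy is the number of three-neuron loops.
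\end{abstract}

\maketitle

\section{Introduction}

A recurrent circuit and a feed-forward circuit can be built from the same anatomical contacts. Which of the two a tissue becomes depends on which synapses are strong, and hence on plasticity. Freedom from loops is a property of the whole network, however, while a synapse sees only the two neurons it joins. It is not obvious that a local rule can enforce it.

STDP strengthens a synapse when presynaptic activity leads and weakens it when presynaptic activity lags \cite{Markram}. Abbott and Nelson \cite{AN} pointed out that this breaks loops of length two. Kozloski and Cecchi \cite{KC} proposed that it breaks loops of every length. They supported the proposal with simulations, and with an argument that a ``loopiness'' functional of a noise-driven linear network decreases under the averaged, or adiabatic, rule. Such a decrease does not determine the network at which learning ends. Later work refined the averaged description using neuron pairs \cite{BA}, two-synapse motifs \cite{Ocker} and motifs of all orders \cite{RB}, and justified averaging over finite learning times \cite{GW,RV}. Feed-forward order has been found numerically in some models \cite{TKM} and has proved hard to obtain in others \cite{Kunkel}. To our knowledge, no theorem states that STDP removes all the loops of a recurrent network from arbitrary initial weights. For the averaged rule the statement is false.

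The reason can be seen with three neurons. Once the synapse $j\to i$ has defeated its reciprocal, the correlation it creates presses it against its upper bound. A parallel path $j\to k\to i$ adds to this pressure, and a return path $i\to k\to j$ subtracts from it. Both effects are of second order in the weights, so at weak coupling they cannot change the sign of the mean update. But the update also fluctuates, and on rare occasions a fluctuation reverses the pair. The rate of such reversals depends exponentially on the pressure. Synapses on loops should therefore reverse far more often than synapses that run parallel to other paths.

Here we show that this mechanism removes every loop in the linear model of \cite{KC}, with hard bounds added, all-to-all contacts, small gain and slow learning. The main difficulty is that the permitted gain should not shrink with the size of the network. At fixed gain, the long paths around a synapse can outweigh a number of triangles proportional to $N$, while the last loop to be removed is a single triangle. We therefore need reversal rates accurate to a fraction of one triangle's effect, and a proof that long paths never trap the network in a state with loops.

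Our general strategy is that of Freidlin and Wentzell \cite{FW}, and our comparison of entry and exit times follows the theory of stochastic stability in games \cite{Young,Ellison}. Noise-induced switching of bistable STDP synapses has been studied as a limit on memory retention \cite{BvR}. In the present setting it selects the topology of the network.

\section{Results}

\subsection{A proof that STDP eliminates all loops from any initial weights}

Let $G$ be an undirected graph of contacts on $N$ neurons. Each edge $\{i,j\}$ carries two synapses, with weights $A_{ij}$ (from $j$ to $i$) and $A_{ji}$ in $[0,w]$. All other entries of $A$, including the diagonal, are zero. Activities $x$, plasticity traces $y$ and weights evolve by
\begin{equation}\label{model}
dx=(-I+A)x\,dt+d\xi,\qquad \dot y=x-\kappa y,\qquad \dot A_{ij}=\eta\,(x_iy_j-x_jy_i),
\end{equation}
where an update is discarded if it would take a weight out of $[0,w]$. Here $\xi$ is a standard Brownian motion in $\mathbb R^N$, $1/\kappa$ is the width of the STDP window, and $x(0)=y(0)=0$. The neurons' input is the only source of noise.

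An \emph{orientation} of $G$ is a zero--one matrix $X$ with $X_{ij}+X_{ji}=1$ on edges and zeros elsewhere. We read $X_{ij}=1$ as an arc $j\to i$. A loop is a directed cycle, and $c_3(X)$ is the number of loops of length three. We say that $A$ is \emph{$\epsilon$-close} to $X$ if $|A_{ij}-wX_{ij}|\le\epsilon w$ for all $i,j$. The synapses exceeding any threshold strictly between $\epsilon w$ and $(1-\epsilon)w$ are then exactly the arcs of $X$. Thus the functional loops of $A$, in the sense of \cite{KC}, are the loops of $X$.

An orientation of the complete graph is a \emph{tournament}. It has no loops exactly when it is \emph{transitive}, meaning that the neurons can be ordered so that each projects to all later ones. Put
\[
\Lambda=\frac{\kappa(\kappa+3)}{2},\qquad B_0=\frac{\kappa(\kappa+1)}{4}\,w^2 .
\]

\begin{theorem}\label{main}
For $\kappa>0$ and $0<\epsilon<1/2$ there are $\beta_0=\beta_0(\kappa,\epsilon)>0$ and $C_*=C_*(\kappa)$ with the following property. Let $G$ be complete, $N\ge3$ and $Nw\le\beta_0$, and let $\eta$ be sufficiently small given $N,w,\kappa,\epsilon$. Then for all initial weights and every $t\ge e^{C_*w^2/\eta}$,
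\begin{align}
\PP[A(t)\text{ is $\epsilon$-close to a transitive tournament}]&\ge1-e^{-(1-\epsilon)\Lambda w^3/\eta},\label{up}\\
\PP[A(t)\text{ is $\epsilon$-close to a tournament with a loop}]&\ge e^{-(1+\epsilon)\Lambda w^3/\eta}.\label{low}
\end{align}
\end{theorem}

Inequality (\ref{up}) excludes loops of all lengths at once. Inequality (\ref{low}) shows that the constant $\Lambda$ is sharp. All proofs are in the Appendix.

\subsection{Loops are stable on average but have a finite lifetime}

The averaged rule replaces $x_iy_j-x_jy_i$ by its stationary mean $F_{ij}(A)$ at frozen weights. Call an edge \emph{paired} if $A_{ij}+A_{ji}=w$, and call $A$ paired if all its edges are. Examples are the matrices $wX$, and the network with all weights at half maximum.

\begin{theorem}\label{life}
Under the hypotheses of Theorem \ref{main}, let $X$ be any tournament.

(a) $wX$ is an attracting fixed point of the averaged rule with hard bounds.

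(b) If $A(0)=wX$ and $t\le e^{(1-\epsilon)B_0/\eta}$, then $A(t)$ is $\epsilon$-close to $X$ with probability at least $1-\epsilon$.

(c) If $A(0)$ is paired, then (\ref{up}) and (\ref{low}) hold for every $t\ge e^{B_0/\eta}$.
\end{theorem}

The averaged rule thus has at least $2^{N(N-1)/2}$ attractors, and only $N!$ of these tournaments are free of loops. Parts (b) and (c) identify the time at which the others give way, up to a factor $1-\epsilon$ in the exponent.

\subsection{The weakest synapses point the way to a hierarchy}

Two facts underlie these theorems. The first is an Arrhenius law (Proposition \ref{arrh}). In the state $wX$, the arc $e=(j\to i)$ reverses at a rate of exponential order $e^{-B_e/\eta}$, where
\begin{equation}\label{barrier}
B_e(X)=\kappa(1+\kappa)^5\,F_{ij}(wX)^2 .
\end{equation}
The barrier is proportional to the square of the pressure that holds the synapse at its bound. Our error in the barrier is $O(Nw^4)$, which is a small fraction of the contribution $\Lambda w^3/2$ of one triangle.

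The second fact concerns the function
\begin{equation}\label{V}
V(X)=\sum_{k\ge1}\frac1k\tr\left[\Big(\frac{wX}{1+\kappa}\Big)^{k}\right]+\frac{w^3}{2(1+\kappa)^2}\,c_3(X).
\end{equation}
Its first term is the loop measure of \cite{KC}, discounted by the learning window. In every tournament with a loop, the lowest barrier lies below $B_0$, and reversing any arc whose barrier is close to the lowest strictly decreases $V$. In a transitive tournament, every reversal that creates a loop has a barrier above $B_0$ (Proposition \ref{comb}). The network therefore reaches a hierarchy much faster than it creates a new loop.

\subsection{Restricted anatomies and a Boltzmann law for loops}

For a general graph of contacts we can estimate the occupation of every wiring diagram, provided that $w$ is small in terms of the graph.

\begin{theorem}\label{gibbs}
Fix $G$, $\kappa>0$ and $0<\epsilon<1/2$. Let $w$ be sufficiently small given these, and let $\eta$ be sufficiently small given these and $w$. For all initial weights, all $t\ge e^{C_*w^2/\eta}$ and every orientation $X$, the expected fraction of $[0,t]$ during which $A$ is $\epsilon$-close to $X$ lies between
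\[
e^{-(c_3(X)+\epsilon)\Lambda w^3/\eta}\quad\text{and}\quad e^{-(c_3(X)-\epsilon)\Lambda w^3/\eta}.
\]
The expected fraction during which $A$ is $\epsilon$-close to no orientation is at most $e^{-\Lambda w^3/\eta}$.
\end{theorem}

In this regime three-neuron loops are removed in every anatomy. Suppose that $G$ is chordal, so that each cycle of length four or more has a chord. A chord of a loop creates a shorter loop whichever way it points, so a shortest loop has length three. In chordal anatomies, then, loops of all lengths are removed.

\section{Discussion}

In weakly coupled all-to-all linear networks, the prediction of Kozloski and Cecchi holds in its strongest form: in the long run, with high probability, no functional loop remains. The mean update and its fluctuations play different parts. The mean update chooses one synapse from each reciprocal pair. The fluctuations then revise these choices until they agree with a single ordering of the neurons.

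This suggests measuring the turnover of connections as well as their strength. Among saturated synapses of equal weight, those closing many triangles should reverse most often, and those with many parallel paths least often. It also bears on the proposed test of a negative correlation between in-degree and out-degree \cite{KC}. The two degrees sum to $N-1$ in every tournament, with or without loops. What distinguishes the hierarchy is their spread: each in-degree from $0$ to $N-1$ occurs exactly once.

The results have definite limits. The waiting time is exponential in $w^2/\eta$, and Theorem \ref{life} shows that this cannot be avoided. A circuit with very slow learning could therefore keep its loops throughout its life. We have not computed $\beta_0$, or how small $\eta$ must be for given $N$ and $w$. The proofs use exact antisymmetry of the window, hard bounds, and independent inputs of equal strength. They do not cover nonlinear spiking neurons or gains near instability. Finally, Theorem \ref{gibbs} does not decide the fate of long loops without chords.

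\section{Methods}

\subsection{Model}\label{sec:model}

Let $s=\eta t$ denote slow time. Write $z=(x,y)$, $q_{ij}=x_iy_j-x_jy_i$ and $L_{ij}(s)=\eta\int_0^{s/\eta}q_{ij}\,dt$. The hard bounds mean that $A_{ij}$ is the reflection of $A_{ij}(0)+L_{ij}$ in $[0,w]$. That is, $A_{ij}=A_{ij}(0)+L_{ij}+k^0-k^w$, where $k^0$ and $k^w$ are nondecreasing and grow only when $A_{ij}=0$ and $A_{ij}=w$, respectively. This reflection is unique, and is a Lipschitz function of its input in the supremum norm \cite{KLRS}. Picard iteration therefore solves (\ref{model}) uniquely for each noise path. The solution is global because $A$ is bounded, and $(A,z)$ is a strong Markov process.

Since $L_{ji}=-L_{ij}$, the paths $A_{ij}$ and $w-A_{ji}$ are reflections of the same increments. They coincide forever once they meet. If $L_{ij}$ rises by $w$ over some interval, the lower of the two reaches $w$, and the edge is paired from then on.

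\subsection{Analysis}

We write
\[
\beta=Nw,\quad a=\frac w2,\quad \nu=1+\kappa,\quad \lambda=\frac1{\nu^{2}},\quad \mu=\frac{\nu+2}{4\nu^3},\quad \sigma^2=\frac1{\kappa\nu^3},
\]
so that $B_0=\lambda a^2/\sigma^2$ and $\Lambda=2\mu/\sigma^2$. The gain $\beta$ is always sufficiently small. Positive constants $c,C,C'$ and those in $O(\cdot)$ depend only on $\kappa$. Constants $C_N$, and terms $o(\cdot)$ as $\eta\to0$, may depend on everything held fixed in that limit.

An event is \emph{negligible} if its probability is at most $e^{-c/\eta}$. As $w\le\beta$ is small, a union of $e^{Cw^2/\eta}$ negligible events is negligible. Unmarked norms are Euclidean for vectors and operator norms for matrices. The all-ones vector is $\one$, and $J=\one\one^T$.

Two further standard results are used. Girsanov's theorem applies to any adapted drift bounded by a constant times $1+\sup_{t'\le t}|\xi(t')|$ on finite intervals \cite[Cor.~3.5.16]{KS}. The tree theorem states that the invariant measure of a finite irreducible Markov chain at a state is proportional to the sum, over spanning trees directed toward that state, of the product of their transition rates \cite[Ch.~6, Lemma~3.1]{FW}.

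\appendix
\section{Supplementary Information}

\subsection{Expansion of the averaged rule}

At frozen weights put $W=-I+A$, $R=(\nu I-A)^{-1}$ and $\varphi(t)=\operatorname{sgn}(t)e^{-\kappa|t|}$. The stationary covariance of $x$ is $C_0=\int_0^\infty e^{Wt}e^{W^Tt}dt$, and at lag $t>0$ it is $e^{Wt}C_0$. As in \cite{KC,RB},
\begin{equation}\label{F}
F=RC_0-C_0R^T=\int_0^\infty\!\!\int_0^\infty\varphi(t-t')\,e^{Wt}e^{W^Tt'}dt\,dt'=\sum_{p,p'\ge0}f_{pp'}A^p(A^T)^{p'},
\end{equation}
where $f_{pp'}=\iint\varphi(t-t')e^{-t-t'}t^p\,t'^{\,p'}/(p!\,p'!)\,dt\,dt'$. Thus $f_{pp'}=-f_{p'p}$ and $|f_{pp'}|\le1$. Direct integration gives $f_{10}=\lambda/2$ and $f_{20}=\mu$.

Each entry of a product of $n\ge1$ factors $A$ or $A^T$ is at most $w\beta^{n-1}$, and each row or column sum is at most $\beta^n$. Writing $F_{ij}=\frac\lambda2(A_{ij}-A_{ji})+g_{ij}(A)$, we obtain
\begin{equation}\label{g}
|g_{ij}|\le C\beta w,\qquad \sum_{k,l}\Big|\frac{\partial g_{ij}}{\partial A_{kl}}\Big|\le C\beta,\qquad
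\Big|\frac{\partial g_{ij}}{\partial A_{kl}}\Big|\le
\begin{cases}C\beta w&\text{if }\{k,l\}=\{i,j\},\\ Cw&\text{otherwise.}\end{cases}
\end{equation}
The better bound for $\{k,l\}=\{i,j\}$ holds because the quadratic term $\mu[(A^2)_{ij}-(A^2)_{ji}]$ contains neither $A_{ij}$ nor $A_{ji}$. Near $wX$, every weight is therefore pushed toward its value in $wX$ at speed at least $cw$ in slow time. This proves Theorem \ref{life}(a).

For an arc $e=(j\to i)$ of $X$, let $X^e$ be $X$ with $e$ reversed, and put $\gamma_e=g_{ij}(wX)/(\mu w^2)$. Since $(X^2)_{ij}-(X^2)_{ji}=c_3(X^e)-c_3(X)$,
\begin{equation}\label{gc3}
\gamma_e=c_3(X^e)-c_3(X)+O(N\beta).
\end{equation}
The barrier (\ref{barrier}) is $B_e=(\lambda a+\mu w^2\gamma_e)^2/(\lambda\sigma^2)$. It equals $B_0$ at $\gamma_e=0$, and over the range allowed by (\ref{g}),
\begin{equation}\label{slope}
B_e=(1+O(\beta))B_0,\qquad dB_e/d\gamma_e=(1+O(\beta))\,\Lambda w^3/2 .
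\end{equation}

\subsection{The weakest arcs of a tournament}

\begin{proposition}\label{comb}
Let $X$ be a tournament on $N\ge3$ neurons, and let $\gamma_{\min}(X)=\min_e\gamma_e$.

(a) If $X$ is transitive, every arc whose reversal creates a loop has $\gamma_e\ge1-C\beta$. For at least one such arc, $\gamma_e\le1+C\beta$ and $\gamma_{\min}(X^e)\ge-1-C\beta$.

(b) If $X$ has a loop, then $\gamma_{\min}\le-1+C\sqrt\beta$, and $V(X^e)<V(X)$ whenever $\gamma_e\le\gamma_{\min}+1/4$.
\end{proposition}

\begin{proof}
Let $A=wX$. Let $d_i=\sum_kX_{ik}$ be the in-degree, and let $h_{ij}=\sum_k|X_{ik}-X_{jk}|$ be the Hamming distance between rows, which is also that between columns. For an arc $j\to i$ we have the classical identity $c_3(X^e)-c_3(X)=d_i-d_j-1$ (see \cite{KB}). If $P$ is a product of $n\ge3$ factors $A$ or $A^T$, both $P_{ij}-P_{jj}$ and $P_{jj}-P_{ji}$ are at most $h_{ij}w^2\beta^{n-2}$ in modulus. By (\ref{F}) and the antisymmetry of $f$,
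\begin{equation}\label{ham}
\gamma_e=d_i-d_j-1+O(\beta h_{ij}).
\end{equation}

The strong components of a tournament are linearly ordered. For an arc $j\to i$ between two components, row $i$ dominates row $j$, so $h_{ij}=d_i-d_j\ge1$. In a transitive tournament this applies to every arc, and reversal creates a loop exactly when $d_i-d_j\ge2$. Reversing an arc with $d_i-d_j=2$ creates a single component of size three, whose arcs have $d_i=d_j$ and $h_{ij}\le3$. Part (a) now follows from (\ref{ham}).

For (b), put $m=\max_{j\to i}(d_j-d_i+1)$. Summing around a loop shows that $m\ge1$. By definition,
\begin{equation}\label{force}
d_i-d_j\ge m\ \text{ implies }\ j\to i .
\end{equation}
If $d_i-d_j\ge2m$ and $k\to j$, then $d_k<d_j+m$, so $k\to i$. Hence
\begin{equation}\label{nest}
d_i-d_j\ge2m\ \text{ implies }\ h_{ij}=d_i-d_j .
\end{equation}
By (\ref{ham})--(\ref{nest}), every arc with $\gamma_e\le0$ has $|d_i-d_j|<2m$.

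\emph{Step 1: $\gamma_e$ is nearly an increment of $V$.}
We have $W+W^T=-(2+w)I+wJ$. Integrating the derivative of $e^{Wt}e^{W^Tt}$ gives $(2+w)C_0=I+w\int_0^\infty e^{Wt}Je^{W^Tt}dt$. With $v_p=A^p\one$ it follows that
\[
(2+w)F=R-R^T+w\sum_{p,p'}f_{pp'}v_pv_{p'}^T .
\]
Let $\ell_p$ be the least constant such that $|v_p(i)-v_p(j)|\le\ell_p(|d_i-d_j|+m)$ for all $i,j$. If $X_{ik}\ne X_{jk}$, then (\ref{force}) gives $|d_k-d_i|\le|d_i-d_j|+m$. The identity
\[
v_{p+1}(i)-v_{p+1}(j)=w\sum_k(X_{ik}-X_{jk})\,(v_p(k)-v_p(i))+w\,v_p(i)(d_i-d_j)
\]
and the bound $|v_p(i)|\le\beta^p$ then give $\ell_{p+1}\le2\beta\ell_p+w\beta^p$. As $\ell_0=0$, we get $\ell_p\le w(3\beta)^{p-1}$. Combine the terms $(p,p')$ and $(p',p)$, and substitute $F_{ij}=\lambda a+\mu w^2\gamma_e$. For every arc $e=(j\to i)$ this yields
\begin{equation}\label{res}
(2+w)\mu w^2\gamma_e=(R_{ij}-R_{ji}-\lambda w)+\tfrac\lambda2w^2(d_i-d_j-1)+O\big(\beta w^2(|d_i-d_j|+m)\big).
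\end{equation}

Now reverse $e$ continuously, setting $(A_{ij},A_{ji})=(w-r,r)$ for $0\le r\le w$. The first term of (\ref{V}) is $-\log\det(I-A/\nu)$, whose derivative in $r$ is $R_{ij}-R_{ji}$. The linear part $\lambda(w-2r)$ of this derivative integrates to zero. The remainder varies by $O(\beta w^2)$, exactly as in (\ref{g}). Comparison with (\ref{res}) gives
\begin{equation}\label{dV}
V(X^e)-V(X)=(2+w)\mu w^3\,[\gamma_e+O(\beta m)]\qquad\text{if }\gamma_e\le0 .
\end{equation}

It remains to prove that
\begin{equation}\label{goal}
\gamma_{\min}\le-1-\frac{m-1}{8}+C\sqrt\beta\,m .
\end{equation}
Indeed, the right side is at most $-1+C\sqrt\beta$ and at most $-m/9$. An arc with $\gamma_e\le\gamma_{\min}+1/4$ then has $\gamma_e\le\gamma_{\min}/2\le-m/18$, and (\ref{dV}) is negative.

\emph{Step 2: reduction to a large, nearly regular component.}
Take an arc $j\to i$ with $d_j-d_i=m-1$. It lies within a strong component $Y$, of size $n$. By (\ref{force}) and strong connectivity, consecutive distinct in-degrees in $Y$ differ by less than $m$.

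If $Y$ has a vertex of in-degree at least $d_j+2m$, it therefore has a vertex $l$ with $d_j+2m\le d_l<d_j+3m$. Then (\ref{nest}) gives $h_{ij}\le h_{il}+h_{jl}\le7m$. The same bound follows if $Y$ has a vertex of in-degree at most $d_i-2m$. If $n\le m/\sqrt\beta$, then $h_{ij}\le n\le m/\sqrt\beta$. In all these cases (\ref{ham}) gives $\gamma_e=-m+O(\sqrt\beta m)$, which implies (\ref{goal}).

We may thus assume that $n>m/\sqrt\beta$ and $|\tilde d_k|\le5m$ for $k\in Y$, where $\tilde d$ is the vector of in-degrees on $Y$ minus their mean.

\emph{Step 3: long paths cannot stabilize this component.}
Restrict all matrices to $Y$ and put $K=X-X^T$, so that $K\one=2\tilde d$. By block triangularity, the block of $R$ on $Y$ is
\[
\big((\nu+a)I-aK-aJ\big)^{-1}=U+\frac{a\,U\one\one^TU}{1-a\one^TU\one},\qquad U=\big((\nu+a)I-aK\big)^{-1}.
\]
Entrywise, $(\nu+a)U\one=\one+wU\tilde d=\one+w\tilde d/\nu+O(\beta wm)$, and likewise $(\nu+a)U^T\one=\one-w\tilde d/\nu+O(\beta wm)$. Since $wm\le\beta$, the rank-one term contributes $\nu^{-3}w^2(\tilde d_k-\tilde d_l)+O(\beta w^2m)$ to $R_{kl}-R_{lk}$. Also
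\[
U-U^T=wK\big((\nu+a)^2I-a^2K^2\big)^{-1}=\frac{w}{(\nu+a)^2}K+(2+w)\mu w^2Z,
\]
where $Z$ is $K^3((\nu+a)^2I-a^2K^2)^{-1}$ times a positive scalar of size $O(w)$. The matrix $Z$ is antisymmetric, and $KZ$ is positive semidefinite because $-K^2$ is. Therefore
\begin{equation}\label{Z}
\sum_lK_{kl}Z_{kl}=-(KZ)_{kk}\le0,\qquad (Z\one)_k=O(wn^2m)=O(\beta nm).
\end{equation}
Put $\Gamma_{kl}=\tilde d_k-\tilde d_l+Z_{kl}$. We have $w/(\nu+a)^2=\lambda w-\nu^{-3}w^2+O(w^3)$ and $2\mu=\nu^{-3}+\lambda/2$. So (\ref{res}) shows that the arc $e$ joining $k$ and $l$ has
\begin{equation}\label{Gam}
\gamma_e=K_{kl}\Gamma_{kl}-1+O(\beta m).
\end{equation}

If $m=1$, then $\tilde d=0$ by Step 2. By (\ref{Z}) some $K_{kl}\Gamma_{kl}$ with $k\ne l$ is nonpositive, and (\ref{goal}) follows.

If $m\ge2$, let $\Gamma_*=\max_{k,l}(-K_{kl}\Gamma_{kl})\ge0$. Then $|\Gamma_{kl}|\le K_{kl}\Gamma_{kl}+2\Gamma_*$. Summing over $l$ and using (\ref{Z}) gives
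\[
|n\tilde d_k+(Z\one)_k|\le2\tilde d_k^{\,2}-(K\tilde d)_k+2n\Gamma_* .
\]
Since $m/n<\sqrt\beta$, this implies
\begin{equation}\label{row}
|\tilde d_k|\le2\Gamma_*-(K\tilde d)_k/n+C\sqrt\beta\,m .
\end{equation}
Average over $k$, using $-\sum_k(K\tilde d)_k=2|\tilde d|^2\le50nm^2$. The mean of $|\tilde d_k|$ is then at most $2\Gamma_*+C\sqrt\beta m$. This mean bounds every $|(K\tilde d)_k|/n$, so (\ref{row}) gives $\max_k|\tilde d_k|\le4\Gamma_*+C\sqrt\beta m$. Hence
\[
m-1=\tilde d_j-\tilde d_i\le8\Gamma_*+C\sqrt\beta\,m .
\]
In particular $\Gamma_*>0$, so it is attained on an arc. For that arc (\ref{Gam}) gives (\ref{goal}).
\end{proof}

\subsection{Fluctuations of the update}

In this subsection and the next, $G$ is arbitrary. We use exponential test functions, a standard device for systems with two time scales \cite{FK}, and give the details because the activity is unbounded and the constants must not depend on $N$.

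Choose a direction on each edge, and regard $q,F,L$ as vectors indexed by the edge set $E$. The drift of $z$ is $Dz$ and its noise covariance is $\Pi$, where
\[
D=\begin{pmatrix}-I+A&0\\ I&-\kappa I\end{pmatrix},\qquad \Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix}.
\]
For $\theta\in\mathbb R^E$ let $\Theta$ be the symmetric matrix with $z^T\Theta z=\theta\cdot q$. Its Frobenius norm is $|\theta|$.

\begin{lemma}\label{ricc}
There is $c_0=c_0(\kappa)>0$ such that, for $|\theta|\le c_0$, the equation
\begin{equation}\label{riccati}
D^TM+MD+2M\Pi M+\Theta=0
\end{equation}
has a smooth symmetric solution $M(A,\theta)$ with $\|M\|+\|\partial_AM\|\le C|\theta|$ and $\|\partial_\theta M\|\le C$. The function $H=\tr(\Pi M)$ satisfies
\begin{equation}\label{H1}
|\nabla_\theta H-F-\sigma^2\theta|\le C(\beta+|\theta|)\,|\theta| .
\end{equation}
If $\theta$ is supported on one edge $e$, then
\begin{equation}\label{H2}
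|\partial_{\theta_e}H-F_e-\sigma^2\theta_e|\le C(\beta w+\beta|\theta|+|\theta|^2)\,|\theta| .
\end{equation}
\end{lemma}

\begin{proof}
Allow complex $A$ and $\theta$ with $\|A\|,|\theta|\le c$. Then $\|e^{Dt}\|\le Ce^{-ct}$, so the map $\mathcal S(P)=\int_0^\infty e^{D^Tt}Pe^{Dt}dt$ has norm at most $C$ for the Frobenius norm. Equation (\ref{riccati}) reads $M=\mathcal S(\Theta+2M\Pi M)$. Contraction gives an analytic solution of Frobenius norm at most $C|\theta|$, and Cauchy's estimates give the bounds on its derivatives.

Let $\Sigma=\int_0^\infty e^{Dt}\Pi e^{D^Tt}dt$ be the stationary covariance of $z$. Then
\[
H=\tr[\Sigma(\Theta+2M\Pi M)]=\theta\cdot F+2\tr(\Sigma M\Pi M).
\]
Expand the last term as $\sum_{n\ge2}H_n(A,\theta)$, with $H_n$ homogeneous of degree $n$ in $\theta$. For actual weight matrices $\|A\|\le\beta$, so Cauchy's estimates give
\[
|H_n(A,\theta)|\le(C|\theta|)^n,\qquad |H_n(A,\theta)-H_n(0,\theta)|\le\beta(C|\theta|)^n,
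\]
with corresponding bounds on gradients. At $A=0$ the drift sends $q$ to $-\nu q$, so $\mathcal S\Theta=\Theta/\nu$. The $y_k$ are then independent with variance $1/(2\kappa\nu)$. Thus $H_2(0,\theta)=2\nu^{-2}\EE|\Pi\Theta z|^2=\sigma^2|\theta|^2/2$, which proves (\ref{H1}).

Now let $\theta$ be supported on $e=\{i,j\}$. Changing the sign of $(x_i,y_i)$ shows that $H_3(0,\theta)=0$, so $H_3=O(\beta|\theta|^3)$. Next,
\[
H_2=2\iint\tr(\Theta P\Theta P')\,dt\,dt',\qquad P=e^{Dt}\Pi e^{D^Tt'},\quad P'=e^{Dt'}\Sigma e^{D^Tt}.
\]
Each $N\times N$ block of $P$ and $P'$ is a series in products of $A$ and $A^T$, whose coefficients of degree $n$ have total modulus at most $C^{n+1}e^{-c(t+t')}$. Recall that $A$ has zero diagonal. Up to the factor $e^{-c(t+t')}$, off-diagonal entries of these blocks are therefore $O(w)$, and diagonal entries differ from their values at $A=0$ by $O(\beta w)$. The trace has a bounded number of terms, each containing two diagonal entries or two off-diagonal entries. Hence $H_2=(\sigma^2/2+O(\beta w))\theta_e^2$, which proves (\ref{H2}).
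\end{proof}

A \emph{control} is a deterministic, piecewise smooth function $\theta(s)$ with $|\theta|\le c_0$, zero outside a bounded subset of $[0,\infty)$. Given a control, put $M(t)=M(A(t),\theta(\eta t))$. Let $\widetilde\PP$ be the law under which $z$ has drift $(D+2\Pi M)z$. Girsanov's theorem, It\^o's formula for $z^TMz$, and (\ref{riccati}) give
\begin{equation}\label{girs}
\log\frac{d\widetilde\PP}{d\PP}=\frac{\mathcal A(\theta)}\eta-\mathcal R,\qquad
\mathcal A(\theta)=\int\theta\cdot dL-\int H(A,\theta)\,ds,\qquad \mathcal R=\int z^T(dM)z .
\end{equation}
The last integral includes all jumps of $M$, in particular those where the control starts and stops. Put $Q=|x|^2+\kappa|y|^2$. Since $|q|\le CQ$ and $\|\dot A\|\le C\eta Q$,
\begin{equation}\label{rem}
|\mathcal R|\le C\int Q\,|d\theta|+C\eta\int|\theta|\,Q^2\,dt .
\end{equation}

For $A=M=0$, the derivative of $Q$ along the drift is at most $-\min(1,\kappa)Q$. For small $\beta$ and $c_0$ it is still at most $-cQ$. So there are $c_1,c_2>0$, depending only on $\kappa$, such that the generator $\mathcal L$ of either law satisfies
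\begin{equation}\label{lyap}
\mathcal Le^{c_1Q}\le C_N-(1+c_2Q)\,e^{c_1Q}.
\end{equation}
Under either law, and from any starting time, it follows that
\begin{equation}\label{mom}
\EE e^{c_1Q(t)}\le e^{c_1Q(0)-t}+C_N,\qquad
\PP\Big[\sup_{[0,t]}Q\ge\ell\Big]\le\big(e^{c_1Q(0)}+C_Nt\big)e^{-c_1\ell}.
\end{equation}
Call a state \emph{calm} if $Q\le Q_0:=\eta^{-1/4}$. By (\ref{lyap}), $e^{c_1Q+c_2Q_0t}$ is a supermartingale until the state is calm. Together with (\ref{mom}) this gives:

\smallskip\noindent
($*$) \emph{Start from a calm state, or from any deterministic time of the process (\ref{model}). Outside a negligible event, during the next $e^{Cw^2/\eta}$ units of slow time we have $Q\le1/\eta$, and every slow interval of length two contains a calm state.}
\smallskip

The \emph{controlled path} solves $d\bar L/ds=\nabla_\theta H(\bar A,\theta)$, where $\bar A$ is obtained from $A(0)$ and $\bar L$ by reflection. Its \emph{cost} is $\mathcal I=\int(\theta\cdot\nabla_\theta H-H)(\bar A,\theta)\,ds$.

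\begin{lemma}\label{follow}
Fix $\alpha>0$ and a control supported in $[0,S]$. Uniformly over calm initial states, with probability at least $e^{-(\mathcal I+o(1))/\eta}$ we have $\sup_{[0,S]}|L-\bar L|\le\alpha$ and the state at slow time $S$ is calm.
\end{lemma}

\begin{proof}
Differentiating (\ref{riccati}) shows that, for frozen $M_e=\partial M/\partial\theta_e$, the drift of $z^TM_ez$ under $\widetilde\PP$ is $\partial_{\theta_e}H-q_e$. Hence $L_e(s)-\int_0^s\partial_{\theta_e}H(A,\theta)$ is $\eta$ times the sum of a martingale, boundary values of $z^TM_ez$, and $\int z^T(dM_e)z$.

By (\ref{mom}), $\widetilde\EE Q^2\le CQ_0^2$ at all times, and $\eta\sup Q\to0$ in probability. After multiplication by $\eta$, the martingale has variance at most $C_N\eta Q_0$. The last integral, bounded as in (\ref{rem}), has mean modulus at most $C_N\eta Q_0^2$. So all three terms tend to zero in $\widetilde\PP$-probability, uniformly on $[0,S]$. The same holds for $\eta\mathcal R$.

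Gronwall's inequality and the Lipschitz property of reflection now give $L\to\bar L$ uniformly. Integration by parts gives $\mathcal A(\theta)\to\mathcal I$. By (\ref{mom}) the final state is calm with $\widetilde\PP$-probability tending to one. Formula (\ref{girs}) completes the proof.
\end{proof}

For upper bounds we must be free to choose the control after seeing the path.

\begin{lemma}\label{pulse}
Fix $S,\ell>0$ and $\vartheta\in\mathbb R^E$ with $|\vartheta|\le c$, and let $T_\eta=e^{o(1/\eta)}$. Consider all controls
\[
\theta_f(s)=\vartheta_f\,e^{-\lambda(s-s_f)}1_{[s_f,s_f']}(s),\qquad 0\le s_f\le s_f'\le\min(s_f+S,T_\eta),\quad f\in E .
\]
From any calm state, the probability that one of them has $\mathcal A(\theta)\ge\ell$ is at most $e^{-(\ell-o(1))/\eta}+e^{-c/\eta}$.
\end{lemma}

\begin{proof}
Round each interval outward to the grid $\sqrt\eta\,\mathbb Z$. Replace its indicator by the minimum of $1$ and $\eta^{-1/2}$ times the distance to the complement of the rounded interval. This produces $e^{o(1/\eta)}$ continuous controls $\bar\theta$, so it suffices to treat one of them.

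Let $\mathcal J$ be the union of its intervals. It has at most $|E|$ components and bounded slow length. Any $\theta$ that rounds to $\bar\theta$ vanishes off $\mathcal J$. It satisfies $|\theta-\bar\theta|\le|\vartheta|$ everywhere, and $|\theta-\bar\theta|\le C\sqrt\eta$ except within $\sqrt\eta$ of a rounded endpoint. Also $|d\bar\theta/dt|\le C\sqrt\eta$.

By ($*$) we may assume that $Q\le1/\eta$ throughout, so that $\eta Q^2\le Q$. Split the integrals in (\ref{girs}) and (\ref{rem}) according to whether $Q\le Q_0$. With $\mathcal R$ the remainder for $\bar\theta$, this gives
\[
\frac{|\mathcal A(\theta)-\mathcal A(\bar\theta)|}\eta+|\mathcal R|\le o(1/\eta)+C(|\vartheta|+\sqrt\eta)\int_{\mathcal J/\eta}Q\,1_{Q>Q_0}\,dt .
\]
The coefficient of the integral is at most $c_2/2$. By (\ref{girs}), the required probability is at most
\[
e^{-(\ell-o(1))/\eta}\;\widetilde\EE\exp\Big(\frac{c_2}2\int_{\mathcal J/\eta}Q\,1_{Q>Q_0}\,dt\Big).
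\]
To bound this expectation put $\Psi=1+e^{c_1(Q-Q_0)}$. By (\ref{lyap}),
\[
\big(\mathcal L+\tfrac12c_2Q\,1_{Q>Q_0}\big)\Psi\le C_Ne^{-c_1Q_0}\le\eta\Psi .
\]
The expectation of $\Psi$ times the running exponential therefore grows by a bounded factor across each component of $\mathcal J/\eta$. By (\ref{mom}) it grows by a factor at most two across each gap. Since $\Psi\ge1$, and $\Psi\le2$ initially, the expectation is at most $C_N$.
\end{proof}

\subsection{Reversal of a synapse}

Put $\rho=w^4/N^2$. The network is \emph{at rest in $X$} if it is calm and paired, and $|A_{ij}-wX_{ij}|\le\rho$ for all $i,j$. A \emph{step} begins at rest and ends at the first time of rest at least one unit of slow time later.

\begin{proposition}\label{arrh}
There is $T_\eta=e^{o(1/\eta)}$ such that the following hold for small $\eta$.

(a) From any calm state, the network is paired by slow time $e^{Cw^2/\eta}$. From any calm paired state, it is at rest at some slow time in $[1,T_\eta]$. Both statements hold outside a negligible event.

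(b) A step beginning in $X$ ends in $X^e$ with probability $\exp[-(B_e(X)+O(\beta w^3))/\eta]$.

(c) It ends with two or more arcs reversed with probability at most $e^{-3B_0/(2\eta)}$.

(d) If $C\beta\le\epsilon<1/2$, the weights stay $\epsilon$-close to $X$ throughout the step, except with probability at most $e^{-\epsilon B_0/\eta}$.
\end{proposition}

\begin{proof}
\emph{Pairing.} By (\ref{H1}), the control $\theta_e=C'w$ on one edge for one unit of time gives $\bar L_e(1)\ge2w$ at cost $O(w^2)$. By Lemma \ref{follow} and Sec.~\ref{sec:model}, this pairs the edge with probability at least $e^{-Cw^2/\eta}$. Repeating the trial from successive calm states, which ($*$) supplies, proves the first claim in (a).

From now on the network is paired. For an edge $f=(j\to i)$ put $u_f=A_{ij}-a\in[-a,a]$, so that $F_f=\lambda u_f+g_f$.

\emph{Coming to rest.} Consider controls of size at most $\alpha$, with $\alpha$ much smaller than $w$. Call $f$ locked if $|u_f|\ge a/2$. On a controlled path, a locked edge moves outward at speed at least $\lambda a/4$. It reaches its bound within time $2/\lambda$ and stays there.

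Suppose that after such a wait no new edge has locked, and that $e$ is unlocked. Compare the uncontrolled path with the path that receives $\theta_e=\alpha$ for one unit of time. Until one of them locks a new edge, their difference $\Delta$ vanishes on locked edges. On the other edges, by (\ref{g}) and (\ref{H1}),
\[
d\Delta/ds=\lambda\Delta+\sigma^2\theta+O(\beta|\Delta|_\infty+\beta|\theta|).
\]
Thus $|\Delta|_\infty\ge\sigma^2\alpha/2$ when the control ends, and afterwards $|\Delta|_\infty$ grows at exponential rate at least $\lambda/2$. Since $|\Delta|_\infty\le w$, one of the two paths locks a new edge within time $C\log(1/\alpha)$.

Iterate this at most $|E|$ times. From every paired state, one of a fixed finite set of controls then leads to some $wX$, in a time depending only on $\alpha$, $N$ and $\kappa$, at cost at most $C_N\alpha^2$. Apply Lemma \ref{follow}, and let $\alpha$ tend to zero sufficiently slowly with $\eta$. We obtain a trial of duration $e^{o(1/\eta)}$ that ends at rest with probability at least $p=e^{-o(1/\eta)}$. Repeating it $\lceil1/(p\eta)\rceil$ times and using ($*$) proves (a). Repeating it indefinitely shows that steps are almost surely finite.

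In the rest of the proof, direct all edges as in $X$.

\emph{Lower bound in (b).} Put $u_*=-g_e(wX)/\lambda-C'\beta w^2$ and $b=a-u_*$. Apply the control $\theta_e=-(2\lambda b/\sigma^2)e^{-\lambda s}$ to $e$ alone. By (\ref{H1}), the other edges of the controlled path stay within $\rho$ of their bounds. For large $C'$, (\ref{g}) and (\ref{H2}) give, until $u_e=-a$,
\[
\frac d{ds}\big(u_e-u_*-be^{-\lambda s}\big)\le\lambda\big(u_e-u_*-be^{-\lambda s}\big)-\beta w^2 .
\]
The bracket is initially nonpositive. So $u_e\le a-cw$ for all $s\ge1$, and $u_e$ reaches $-a$ in bounded time and stays there. Stop the control at a fixed later time. By (\ref{H2}) its cost is at most $(1+C\beta w)\lambda b^2/\sigma^2=B_e+O(\beta w^3)$. A path that follows it closely can be at rest after time one only in $X^e$. Lemma \ref{follow} gives the lower bound.

\emph{The action of a descent.} Suppose that on a slow interval of length $r$, shifted to $[0,r]$, an edge touches neither bound and has $F\ge\lambda(u-u_*)$ for a constant $u_*$. Put $b=u(0)-u_*>0$ and $v=u(r)-u_*$. Then $-\int e^{-\lambda s}(dL-F\,ds)\ge b-ve^{-\lambda r}$. For any $\varsigma>0$, the pulse $\theta=-(2\lambda b/\varsigma^2)e^{-\lambda s}$ therefore satisfies
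\begin{equation}\label{descent}
\int\theta\,(dL-F\,ds)-\frac{\varsigma^2}2\int\theta^2ds\ \ge\ \frac\lambda{\varsigma^2}\big(b^2-2bve^{-\lambda r}+b^2e^{-2\lambda r}\big)\ \ge\ \frac\lambda{\varsigma^2}(b^2-v^2).
\end{equation}
We apply this to an edge that reaches a level $u'\in(-a,a-\rho)$. Start the pulse at its last visit to $a-\rho$ before it first reaches $u'$. End the pulse on arrival at $u'$, or after time $S=\lambda^{-1}\log(1/\rho)$ if that is sooner. In the latter case $v\le b$, and the middle expression in (\ref{descent}) is at least $\lambda b^2(1-2\rho)/\varsigma^2$. In both cases the left side is at least
\begin{equation}\label{gain}
\frac\lambda{\varsigma^2}\big[b^2-(u'-u_*)^2\big]-C\rho,\qquad b=a-\rho-u_* .
\end{equation}

\emph{All edges together.} Let $\delta_f$ be the minimum of $a$ and $\max_{s\le T_\eta}(a-u_f)$. Take $u_*=C'\beta w$ and $\varsigma^2=(1+C'\beta)\sigma^2$. Use the pulse with $u'=a-\delta_f$ on each edge with $\delta_f>\rho$, and a pulse of zero length on the others. The vector $\vartheta$ of amplitudes is deterministic, and $|\vartheta|\le C\beta$. By (\ref{H1}), $H\le\theta\cdot F+\varsigma^2|\theta|^2/2$ for large $C'$. Summing (\ref{gain}) gives
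\[
\mathcal A(\theta)\ge(1-C\beta)B_0\sum_f\psi(\delta_f/a)-Cw^4,\qquad \psi(r)=2r-r^2 .
\]
By Lemma \ref{pulse}, for fixed $\ell\le2$,
\begin{equation}\label{crude}
\PP\Big[\sum_f\psi(\delta_f/a)\ge\ell\Big]\le e^{-(\ell-C\beta)B_0/\eta}.
\end{equation}
We have $\psi(1)=1$ and $\psi(r)\ge r$ on $[0,1]$. Together with (a), the choices $\ell=2$ and $\ell=2\epsilon$ prove (c) and (d).

\emph{Upper bound in (b).} If the step ends in $X^e$ by time $T_\eta$, then $\delta_e=a$. Choose $C''=C''(\kappa)$ large. By (\ref{crude}) and (\ref{slope}), the probability that also $\sum_{f\ne e}\delta_f\ge C''\beta a$ is at most $e^{-B_e/\eta}$.

Otherwise (\ref{g}) gives $g_e(A)\ge g_e(wX)-C\beta w^2$ throughout $[0,T_\eta]$. Use a pulse on $e$ alone, with
\[
u'=u_*=-g_e(wX)/\lambda+C'\beta w^2,\qquad \varsigma^2=(1+C'\beta w)\sigma^2 .
\]
This smaller value of $\varsigma$ is permitted by (\ref{H2}). Now (\ref{gain}) gives $\mathcal A(\theta)\ge B_e-C\beta w^3$, and Lemma \ref{pulse} completes the proof.
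\end{proof}

\subsection{Elimination of all loops}

We prove Theorem \ref{main} and the rest of Theorem \ref{life}. Put $B_\pm=B_0\pm\Lambda w^3/2$ and $\zeta=C'\sqrt\beta\,w^3$, with $C'$ large. Call a tournament \emph{shallow} if it has a loop and $\gamma_{\min}\ge-1-C\beta$, as in Proposition \ref{comb}(a). Propositions \ref{comb} and \ref{arrh}, with (\ref{slope}), give the following bounds, uniformly in the state at which a step begins.

\begin{enumerate}
\item[(i)] From a transitive tournament, a step creates a loop with probability at most $e^{-(B_+-\zeta)/\eta}$. It ends in a shallow tournament with probability at least $e^{-(B_++\zeta)/\eta}$.
\item[(ii)] A step changes a shallow tournament with probability at most $e^{-(B_--\zeta)/\eta}$.
\item[(iii)] From a tournament with a loop, a step lowers $V$ with probability $p\ge e^{-(B_-+\zeta)/\eta}$. It makes any other change with probability $o(p)$.
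\end{enumerate}
For the last claim, note that an arc with $\gamma_e>\gamma_{\min}+1/4$ has a barrier at least $cw^3$ above the lowest. This gap exceeds the error in Proposition \ref{arrh}(b).

By (iii), the first change of a tournament with a loop lowers $V$ with probability $1-o(1)$, and takes at most $e^{(B_-+\zeta)/\eta}$ steps on average. There can be fewer than $2^{|E|}$ consecutive decreases. So from any rest state, a transitive tournament is reached within $C_Ne^{(B_-+\zeta)/\eta}$ steps with probability at least $1/2$. By repetition, one is reached within $e^{(B_-+2\zeta)/\eta}$ steps outside a negligible event.

Let $s=\eta t$ and $s_1=e^{(B_-+3\zeta)/\eta}$. Note that $s_1\le\eta e^{B_0/\eta}$. Under the hypotheses of Theorem \ref{main} with $C_*$ large, or those of Theorem \ref{life}(c), the network is paired at slow time $s-s_1\ge0$ outside a negligible event. Count steps from the first rest after that time. At most $s_1+1$ of them begin by time $s$.

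By ($*$) and Proposition \ref{arrh}(a), outside a negligible event the first rest comes within $T_\eta+2$, and each of these steps lasts at most $T_\eta$. Apply Proposition \ref{arrh}(d) to the at most $T_\eta+1$ steps that begin in $[s-T_\eta,s]$. We conclude that $A(t)$ is $\epsilon$-close to the tournament in which the current step began. All the exceptional events so far have total probability at most
\begin{equation}\label{exc}
e^{-(\epsilon B_0-o(1))/\eta}\le e^{-3\Lambda w^3/\eta},
\end{equation}
provided that $\beta$ is small given $\epsilon$.

Outside these events, a transitive tournament is reached before $s-s_1/2$. By (i), the probability that a later step begun by time $s$ creates a loop is at most
\[
(s_1+1)\,e^{-(B_+-\zeta)/\eta}\le2e^{-(\Lambda w^3-4\zeta)/\eta}.
\]
Choosing $\beta_0$ so that $5\zeta\le\epsilon\Lambda w^3$ proves (\ref{up}).

For (\ref{low}), put $s_2=e^{(B_--2\zeta)/\eta}$ and $n_2=\lfloor e^{(B_--3\zeta)/\eta}\rfloor$. With probability $1-o(1)$, the first step beginning after $s-s_2$ begins in a transitive tournament. Consider the event that the first subsequent creation of a loop occurs within $n_2$ steps and gives a shallow tournament. By (i), its probability is at least
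\[
(1-o(1))\,n_2\,e^{-(B_++\zeta)/\eta}\ge\tfrac12e^{-(\Lambda w^3+4\zeta)/\eta}.
\]
Given this event, (ii) shows that the next $\lceil s_2\rceil+1$ steps change nothing, with probability $1-o(1)$. Since $(n_2+1)T_\eta<s_2$, the step in progress at time $s$ then began in the shallow tournament, unless an exceptional event occurred. Subtracting (\ref{exc}) proves (\ref{low}). This proves Theorems \ref{main} and \ref{life}(c).

Finally, suppose that $A(0)=wX$, so that the network starts at rest. Each step changes the tournament with probability at most $e^{-(1-C\beta)B_0/\eta}$, and at most $\eta t+1$ steps begin by time $t$. For $t\le e^{(1-\epsilon)B_0/\eta}$, a change therefore has probability $o(1)$. Applying Proposition \ref{arrh}(a) and (d) as above proves Theorem \ref{life}(b). \qed

\subsection{The Boltzmann law}

We prove Theorem \ref{gibbs}. In this subsection the constants in $O_G$ and $C_G$ depend only on $G$ and $\kappa$. By (\ref{gc3}) and (\ref{slope}),
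\begin{equation}\label{BG}
B_e(X)=B_0+\tfrac12\Lambda w^3\,[c_3(X^e)-c_3(X)]+O_G(w^4).
\end{equation}

Take a window of slow length $s_3=e^{2B_0/\eta}$ that starts after the pairing time of Proposition \ref{arrh}(a). Count steps from the first rest in the window. Let $\pi(X)$ be the expected number of steps that begin in the window in orientation $X$, and let $\Phi(X,X')$ be the expected number of these that end in $X'\ne X$. Then $s_3/(2T_\eta)\le\sum_X\pi(X)\le s_3+1$. By the strong Markov property, the ratios $\Phi(X,X')/\pi(X)$ obey the bounds of Proposition \ref{arrh}(b) and (c).

Close each realized sequence of orientations by one extra transition, from its last term to its first. This adds at most one to the total of $\Phi$, and makes inflow equal outflow at every orientation. In particular,
\[
\pi(X^e)\,e^{-(B_0-C_Gw^3)/\eta}+1\ \ge\ \pi(X)\,e^{-(B_0+C_Gw^3)/\eta}.
\]
Starting from the largest value of $\pi$ and reversing one arc at a time, we find that $\pi(X)\ge s_3e^{-C_Gw^3/\eta}$ for all $X$. The extra transition therefore changes each ratio $\Phi/\pi$ by at most $e^{-3B_0/(2\eta)}$. So $\pi$ is invariant for a Markov chain whose rates obey Proposition \ref{arrh}(b) and (c) up to a factor of two.

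Apply the tree theorem to this chain. All spanning trees have the same number of transitions. For small $w$, a tree containing a multiple reversal thus has exponentially smaller weight than any tree of single reversals. By (\ref{BG}), the weights of the latter agree, up to factors $e^{O_G(w^4)/\eta}$, with those for the rates
\[
\exp\Big(-\frac{B_0+\frac12\Lambda w^3[c_3(X^e)-c_3(X)]}\eta\Big).
\]
These rates are in detailed balance with $e^{-\Lambda w^3c_3(X)/\eta}$. Every graph has an orientation with $c_3=0$, so
\begin{equation}\label{pi}
\pi(X)/s_3=\exp\big[-(\Lambda w^3c_3(X)+O_G(w^4))/\eta\big].
\end{equation}

Outside a negligible event, all these steps last between $1$ and $T_\eta$, and the incomplete pieces at the ends of the window have total length at most $2T_\eta+2$. By Proposition \ref{arrh}(d), steps that fail to stay $\epsilon$-close to their initial orientation occupy an expected fraction at most $e^{-(\epsilon B_0-o(1))/\eta}$ of the window. For small $w$ these corrections are exponentially smaller than both (\ref{pi}) and $e^{-\Lambda w^3/\eta}$. The expected fraction of the window spent $\epsilon$-close to $X$ therefore also has the form (\ref{pi}). The time spent close to no orientation is contained in the corrections.

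Divide $[0,\eta t]$ into the pairing period, complete windows and a remainder. For large $C_*=C_*(\kappa)$, the first and last of these make up a fraction at most $e^{-w^2/\eta}$. Taking $w$ so small that the term $O_G(w^4)$ is less than $\epsilon\Lambda w^3/2$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{Markram} H. Markram, J. L\"ubke, M. Frotscher and B. Sakmann. Regulation of synaptic efficacy by coincidence of postsynaptic APs and EPSPs. \emph{Science} 275, 213--215 (1997).

\bibitem{AN} L. F. Abbott and S. B. Nelson. Synaptic plasticity: taming the beast. \emph{Nat. Neurosci.} 3, 1178--1183 (2000).

\bibitem{KC} J. Kozloski and G. A. Cecchi. A theory of loop formation and elimination by spike timing-dependent plasticity. \emph{Front. Neural Circuits} 4, 7 (2010). arXiv:0810.0029.

\bibitem{BA} B. Babadi and L. F. Abbott. Pairwise analysis can account for network structures arising from spike-timing dependent plasticity. \emph{PLoS Comput. Biol.} 9, e1002906 (2013).

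\bibitem{Ocker} G. K. Ocker, A. Litwin-Kumar and B. Doiron. Self-organization of microcircuits in networks of spiking neurons with plastic synapses. \emph{PLoS Comput. Biol.} 11, e1004458 (2015). arXiv:1411.3956.

\bibitem{RB} N. Ravid Tannenbaum and Y. Burak. Shaping neural circuits by high order synaptic interactions. \emph{PLoS Comput. Biol.} 12, e1005056 (2016). arXiv:1605.03005.

\bibitem{GW} M. Galtier and G. Wainrib. Multiscale analysis of slow-fast neuronal learning models with noise. \emph{J. Math. Neurosci.} 2, 13 (2012).

\bibitem{RV} P. Robert and G. Vignoud. Averaging principles for Markovian models of plasticity. \emph{J. Stat. Phys.} 183, 47 (2021).

\bibitem{TKM} Y. K. Takahashi, H. Kori and N. Masuda. Self-organization of feedforward structure and entrainment in excitatory neural networks with spike-timing-dependent plasticity. \emph{Phys. Rev. E} 79, 051904 (2009). arXiv:0809.1127.

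\bibitem{Kunkel} S. Kunkel, M. Diesmann and A. Morrison. Limits to the development of feed-forward structures in large recurrent neuronal networks. \emph{Front. Comput. Neurosci.} 4, 160 (2011).

\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer (2012).

\bibitem{Young} H. P. Young. The evolution of conventions. \emph{Econometrica} 61, 57--84 (1993).

\bibitem{Ellison} G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Rev. Econ. Stud.} 67, 17--45 (2000).

\bibitem{BvR} G. Billings and M. C. W. van Rossum. Memory retention and spike-timing-dependent plasticity. \emph{J. Neurophysiol.} 101, 2775--2788 (2009).

\bibitem{KLRS} L. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.} 35, 1740--1768 (2007).

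\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer (1991).

\bibitem{KB} M. G. Kendall and B. Babington Smith. On the method of paired comparisons. \emph{Biometrika} 31, 324--345 (1940).

\bibitem{FK} J. Feng and T. G. Kurtz. \emph{Large Deviations for Stochastic Processes}. American Mathematical Society (2006).

\end{thebibliography}

\end{document}
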